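# Convergence Theorems for Estimation of Distribution Algorithms that Learn their Factorization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Many Estimation of Distribution Algorithms (EDAs) learn a new graphical model in every generation. We prove that such an algorithm optimizes all integer-valued functions of bounded treewidth and polynomial range in polynomial time. Let the function have $n$ binary variables, range $R$ and an unknown interaction graph of treewidth at most $k$. The algorithm applies Boltzmann selection, learns a Bayesian network with the running intersection property, and keeps the conditional probabilities within margins. After $O(R(n+\ln\frac1\delta))$ generations of size $(nR/\delta)^{O(k^2)}$ its model gives the optima mass $1-\delta$, with probability $1-\delta$. We assume no bound on the degrees, no faithfulness and nothing about local optima. The network may maximize the BIC score or be computed by a polynomial-time method. The main tool is a new inequality for polynomials on these networks. It turns a small Kullback-Leibler divergence into a small relative error at every point. We also show that the algorithm needs superpolynomial time if the margins are dropped or replaced by a Bayesian prior, or if truncation selection is used. In particular, the finite-sample theorem stated by Mühlenbein for the Factorized Distribution Algorithm does not hold.

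**Keywords**

Estimation of distribution algorithms, Bayesian networks, structure learning, Boltzmann selection, treewidth, runtime analysis

## 1 Introduction

An *Estimation of Distribution Algorithm* (Mühlenbein and Paaß, 1996) samples a population from a model, selects good points, and fits the next model to them. The hope behind this design is that the model discovers which variables interact. Problems with a simple interaction structure should then be solved efficiently, however deceptive they are.

For the Factorized Distribution Algorithm (FDA) the structure is supplied in advance. With an exact factorization and an infinite population it converges to the optima (Mühlenbein et al., 1999). Algorithms like LFDA, BOA and EBNA have to learn the structure. Mühlenbein (2009) stated a polynomial sample size bound for FDA. For the learning algorithms he gave a conjecture and experiments. Later rigorous runtime analysis has dealt almost entirely with univariate models (Krejca and Witt, 2018).

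This paper proves a finite-sample convergence theorem for learning EDAs on the whole class of functions of bounded treewidth. Two difficulties have to be overcome. First, statistical learning controls an average error. At the start the optimum may have probability $2^{-n}$, so an average error seems to say nothing about it. Second, the data of each generation come from the previous learned model. Errors in the structure are therefore fed back into learning.

The paper is organized as follows. Section 2 contains the definitions. Section 3 treats a given network. In section 4 we prove the inequality that links average and pointwise errors, and we describe three learning methods. The main result is theorem 3 in section 5, where we also compare it with earlier work. Section 6 gives the lower bounds. The longer proofs are in the appendices.

## 2 Boltzmann selection and networks with the running intersection property

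Let $V=\{1,\dots,n\}$ and $1\le k<n$. For $A\subseteq V$ we write $x_A$ for the corresponding part of $x\in\{0,1\}^n$. Every real function on $\{0,1\}^n$ has a unique expansion

$$g(x)=\sum_{A\subseteq V}c_A(g)\prod_{i\in A}x_i .$$

We call $A$ a *term* of $g$ if $c_A(g)\ne0$. The *degree* of $g$ is the largest size of a term. Each $c_A(g)$ is a signed sum of $2^{|A|}$ values of $g$. Hence

$$|c_A(g)|\le 2^{|A|}\,\|g\|_\infty . \tag{1}$$

**Definition 1** *The interaction graph $G_f$ joins two variables if some term of $f$ contains both. For $R\ge1$, the class $\mathcal F(k,R)$ consists of the functions $f$ for which $G_f$ has treewidth at most $k$ and*

1. $\max f-\min f\le R$,
2. $f(x)\le\max f-1$ *for every non-optimal $x$,*
3. $|c_A(f)|\ge1$ *for every term $A$ with $|A|\ge2$.*

Conditions 2 and 3 fix the scale. They hold for every integer-valued function. The graph $G_f$ is contained in the interaction graph of every additive decomposition of $f$. The set of maxima is denoted by $\mathrm{Opt}$.

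**Definition 2** *Let $N$ points be drawn independently from $p$. Boltzmann selection draws $N$ times with replacement from these points, with probabilities proportional to $e^{\Delta\beta f(x)}$. We denote the empirical distribution of the selected points by $\hat s$. Its counterpart for an infinite population is*

$$s(x)=\frac{p(x)e^{\Delta\beta f(x)}}{\sum_y p(y)e^{\Delta\beta f(y)}} . \tag{2}$$

If $0\le\Delta\beta\le1/R$, then $s(x)\ge p(x)/e$ for all $x$.

A Bayesian network $B$ is an acyclic directed graph on $V$ with parent sets $pa(i)$. A distribution *factorizes* on $B$ if $p(x)=\prod_i p(x_i|x_{pa(i)})$. It has *margins* $\epsilon$ on $B$ if in addition all factors are at least $\epsilon$. *Probabilistic logic sampling* (PLS) draws the variables one by one, parents first. Adjacency, cliques and separation refer to $B$ with the directions ignored.

**Definition 3** *$B$ is a $k$-network if every parent set is a clique with at most $k$ elements. $B$ covers a graph if it contains all its edges.*

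The clique condition is the running intersection property (RIP) for the sets $\{i\}\cup pa(i)$. Thus $k$-networks describe the junction trees of width at most $k$.

Let $D$ denote the Kullback-Leibler divergence, $H$ the entropy and $I$ the mutual information, all with natural logarithms. Put

$$s_B(x)=\prod_i s(x_i|x_{pa(i)}),\qquad H_s(B)=\sum_i H_s(X_i|X_{pa(i)}).$$

We use three standard facts (Lauritzen, 1996; Koller and Friedman, 2009).

- **(F1)** A graph has treewidth at most $k$ iff a $k$-network covers it. Such a network can be found in time $n^{O(k)}$ (Arnborg et al., 1987).
- **(F2)** A positive distribution $q$ factorizes on a $k$-network iff every term of $\ln q$ is a clique. In this case variables separated by a set $S$ are independent given $X_S$.
- **(F3)** For positive $s$ we have $D(s\|s_B)=H_s(B)-H_s(X)$. This is the minimum of $D(s\|q)$ over all $q$ that factorize on $B$.

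**Lemma 1** *Number the variables of a $k$-network so that parents precede children. If $u<j$ are joined by an undirected path whose inner vertices all exceed $j$, then $u\in pa(j)$.*

**Proof:** Take a shortest such path. If it has inner vertices, the largest one has both its path neighbors as parents. These are adjacent, so the path can be shortened. ◇

## 3 A convergence theorem for FDA with margins

Fix $0<\delta<1$. In sections 3 to 5 and appendix A we use

$$\epsilon=\frac{\delta}{100\,nR},\qquad T=\left\lceil 4R\left(n+\ln\frac2\delta\right)\right\rceil . \tag{3}$$

The following algorithm is FDA with margins. Clipping conditional probabilities in this way is already used for the bivariate algorithm MIMIC (Doerr and Krejca, 2023).

**FDA-M**

- **STEP 0:** Set $t=0$. Let $p_0$ be uniform.
- **STEP 1:** Generate $N$ points from $p_t$ by PLS.
- **STEP 2:** Draw $\Delta\beta_t$ independently and uniformly from $[\frac1{2R},\frac1R]$. Apply Boltzmann selection, giving $\hat s_t$.
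- **STEP 3:** Let $B_{t+1}$ be the given network $B$.
- **STEP 4:** Compute $\hat s_t(x_i|x_{pa(i)})$ for $B_{t+1}$, using $1/2$ for unseen parent configurations. Clip these values to $[\epsilon,1-\epsilon]$. Their product is $p_{t+1}$.
- **STEP 5:** Increase $t$ by one and go to STEP 1.

Let $s_t$ be the distribution (2) obtained from $p_t$ and $\Delta\beta_t$. We do not try to keep $p_t$ near a Boltzmann distribution. It is enough that no point loses much probability in a single estimation step. A similar argument is used for multiplicative weights by Herbster and Warmuth (1998).

**Lemma 2** *Let $f\in\mathcal F(k,R)$. Suppose that*

$$p_{t+1}(x)\ge e^{-4n\epsilon}s_t(x)\quad\text{for all }x\text{ and all }t<T. \tag{4}$$

*Then $p_T(\mathrm{Opt})\ge1-\delta$.*

**Proof:** Put $\theta=4n\epsilon=\delta/(25R)$ and $o_t=1/p_t(\mathrm{Opt})-1$. By condition 2, selection multiplies these odds by at most $e^{-1/(2R)}$. So (4) gives $1+o_{t+1}\le e^\theta(1+e^{-1/(2R)}o_t)$, and therefore

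$$o_{t+1}\le e^{-1/(4R)}o_t+2\theta .$$

We have $o_0\le2^n$ and $1/(1-e^{-1/(4R)})\le5R$. Hence $o_T\le2^ne^{-T/(4R)}+10R\theta\le\delta$. ◇

**Theorem 1** *Let $f\in\mathcal F(k,R)$ and let the $k$-network $B$ cover $G_f$. If*

$$N\ge3200\,\epsilon^{-2k-4}\ln\frac{12\cdot2^knT}{\delta},$$

*then with probability at least $1-\delta$ FDA-M reaches $p_T(\mathrm{Opt})\ge1-\delta$.*

The proof is in appendix A. With a given network only the tables have to be estimated. For a learned network, condition (4) needs a new argument.

## 4 Learning a factorization from data

### 4.1 From average errors to pointwise errors

A network with a good score has a small divergence from $s$. We need a small relative error at all $2^n$ points. Results of this kind are known when each variable remains random after conditioning on *all* other variables (Abbeel et al., 2006; Klivans and Meka, 2017). Margins do not provide this.

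**Example 1:** Let $X_1$ be uniform. Let $X_2,\dots,X_n$ be copies of $X_1$, each flipped independently with probability $\epsilon$. This distribution has margins $\epsilon$ on a tree. But given $x_2=\dots=x_n=0$, the probability of $x_1=1$ is exponentially small.

The next theorem shows that margins and the RIP together are sufficient.

**Theorem 2** *Let $p$ have margins $\epsilon>0$ on a $k$-network. Then every function $g$ of degree at most $d$ satisfies*

$$\|g\|_\infty\le\left(\frac{3n}{\epsilon^{k+1}}\right)^{d}E_p|g| . \tag{5}$$

**Proof:** Number the variables so that parents precede children, and fix a point $z$. For $U\subseteq V$ let $p^U$ be the distribution generated by PLS when the variables in $U$ are set to $z_U$ instead of being sampled. This is an intervention in the sense of Pearl (2000). We have

$$p^U(x)=\mathbf 1[x_U=z_U]\prod_{i\notin U}p(x_i|x_{pa(i)})\le\epsilon^{-|U|}p(x). \tag{6}$$

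Put $F(U)=E_{p^U}\,g$. Then $F(V)=g(z)$ and $|F(U)|\le\epsilon^{-|U|}E_p|g|$. We will express $F(V)$ through values of $F$ on small sets.

For $M\subseteq V$ let $pa(M)=\bigcup_{i\in M}pa(i)$. This set may intersect $M$. Define

$$\Lambda(M)=\sum_{J\subseteq M}(-1)^{|M\setminus J|}F(pa(M)\cup J).$$

*Claim 1: $g(z)=\sum_{M\subseteq V}\Lambda(M)$.*

Take commuting symbols $y_i$ with $y_i^2=y_i$ and write $y^U=\prod_{i\in U}y_i$. Since $pa(i)\subseteq\{1,\dots,i-1\}$,

$$y_1\cdots y_{i-1}\left(1+y^{pa(i)}(y_i-1)\right)=y_1\cdots y_i .$$

By induction,

$$y^V=\prod_{i}\left(1+y^{pa(i)}(y_i-1)\right)=\sum_{M}\sum_{J\subseteq M}(-1)^{|M\setminus J|}y^{pa(M)\cup J}.$$

Applying the linear map $y^U\mapsto F(U)$ proves the claim.

*Claim 2: $\Lambda(M)=0$ if $|M|>d$.*

By linearity we may assume $g=\prod_{a\in A}x_a$ with $|A|\le d$. Say that $i\in M$ *reaches* $a\in A$ if there is a directed path from $i$ to $a$ with no vertex in $pa(M)$. The endpoints count as vertices, and the path may have length zero.

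No $a$ is reached by two elements $i<j$ of $M$. Otherwise $a\ge j$, and the path from $i$ to $a$ has a last vertex $u$ with $u<j$. Follow this path from $u$ to $a$, and then the other path backwards to $j$. All vertices after $u$ are at least $j$. Lemma 1 gives $u\in pa(j)\subseteq pa(M)$, a contradiction.

Since $|M|>|A|$, some $i\in M$ reaches no element of $A$. We show that $F(U\cup\{i\})=F(U)$ whenever $U\supseteq pa(M)$. This is trivial if $i\in U$. Otherwise run PLS for $p^U$ and $p^{U\cup\{i\}}$ with the same random number for each variable. A variable other than $i$ can differ in the two runs only if it lies outside $U$ and one of its parents differs. So every differing variable is the end of a directed path from $i$ that avoids $U$. Hence $x_A$ is the same in both runs. The summands of $\Lambda(M)$ for $J$ and $J\cup\{i\}$ now cancel, which proves the claim.

Finally, $|pa(M)\cup J|\le(k+1)|M|$. The two claims give

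$$|g(z)|\le\sum_{j\le d}\binom nj\left(\frac2{\epsilon^{k+1}}\right)^jE_p|g|\le\left(1+\frac{2n}{\epsilon^{k+1}}\right)^dE_p|g|. \qquad◇$$

From now on we set

$$d=2k+1,\qquad K=\epsilon^{-(k+2)d},\qquad \zeta=K^{-13}, \tag{7}$$

with $\epsilon$ as in (3).

**Corollary 1** *Let $p$ have margins $\epsilon$ on a $k$-network. Let $s$ and $q$ be positive distributions such that $s\ge p/e$ and $\ln(s/q)$ has degree at most $d$. If $D(s\|q)\le1$, then*

$$\|\ln s-\ln q\|_\infty\le K\sqrt{D(s\|q)} .$$

**Proof:** Write $D=D(s\|q)$. By $\ln u\le u-1$ and Pinsker's inequality,

$$E_s\left(\ln\frac qs\right)_+\le\sum_x(q(x)-s(x))_+\le\sqrt{D/2}.$$

Hence $E_s|\ln(s/q)|\le D+\sqrt{2D}$, and so $E_p|\ln(s/q)|\le7\sqrt D$. Apply theorem 2 and use $7(3n)^d\le\epsilon^{-d}$. ◇

The distribution $q$ may come from a network unrelated to that of $p$. This is what allows the structure to change between generations.

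### 4.2 Three learning methods

LFDA scores a network by

$$BIC(B)=-N\,H_{\hat s}(B)-\alpha\,PA(B)\ln N,$$

where $PA(B)=\sum_i2^{|pa(i)|}$ is the number of parameters. We allow any $0\le\alpha\le1$ and consider the following methods.

**(a) Best score.** Return any $k$-network that maximizes BIC.

For $k=1$ this is a maximum-weight forest computation. With $\alpha=0$ it gives the dependency trees of Chow and Liu (1968), which Baluja and Davies (1997) introduced into EDAs. For $k\ge2$ maximizing the likelihood is NP-hard (Srebro, 2003). The other two methods avoid this problem.

**(b) Local search.** For $t\ge1$, return any $k$-network whose BIC on the current data is at least that of $B_t$.

This includes every hill climber on $k$-networks that starts from the previous network. EBNA uses such a warm start (Etxeberria and Larrañaga, 1999).

**(c) Independence tests.**

- **STEP 1:** For every $S\subseteq V$ with $|S|\le k$, form a graph $\Gamma_S$ on $V\setminus S$. Join $u$ and $v$ if $I_{\hat s}(X_u;X_v|X_{S\cup W})>8d\zeta$ for some $W\subseteq V\setminus\{u,v\}$ with $|W|\le k-1$.
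- **STEP 2:** Form a graph $\Gamma$ on $V$. Join $u$ and $v$ unless they lie in different components of some $\Gamma_S$.
- **STEP 3:** Return a $k$-network covering $\Gamma$. If none exists, return the network without arcs.

Method (c) takes time $N\,n^{O(k)}$, up to the cost of arithmetic. Searching for separators by conditional mutual information is due to Narasimhan and Bilmes (2004). The use of small subsets for the tests is due to Chechetka and Guestrin (2007). Their guarantees assume a strongly connected junction tree. This cannot be assumed for the distributions produced during a run, and corollary 1 takes its place.

**Remark:** Mühlenbein and Höns (2005) conjectured that pairwise mutual information is largest between interacting variables. Parity functions are a known obstacle (Coffin and Smith, 2008). For $f=(x_1\oplus x_2\oplus x_3)+x_4x_5+x_5x_6$, the distribution $s_0$ has $I(X_1;X_2)=0<I(X_4;X_6)$. The methods above need no such assumption.

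## 5 Convergence of learning EDAs with finite samples

The algorithm **LFDA-M** is FDA-M with one step replaced.

- **STEP 3:** Learn $B_{t+1}$ from the selected points by method (a), (b) or (c).

The method may change from one generation to the next. The algorithm knows $n$, $k$, $R$ and $\delta$. It uses fitness values only for selection. We can now state the main result.

**Theorem 3** *Let $f\in\mathcal F(k,R)$ and $0<\delta<1$. Run LFDA-M with*

$$N\ge K^{29}=\left(\frac{100\,nR}{\delta}\right)^{29(k+2)(2k+1)}$$

*for $T=\lceil4R(n+\ln\frac2\delta)\rceil$ generations. Then with probability at least $1-\delta$*

1. *each of the networks $B_1,\dots,B_T$ covers $G_f$, and*
2. $p_T(\mathrm{Opt})\ge1-\delta$.

The proof is in appendix A.

**Corollary 2** *For fixed $k$, LFDA-M with method (c) and $N=\lceil K^{29}\rceil$ finds an optimum of every integer-valued function of treewidth at most $k$ and polynomial range in polynomial time, with probability at least $1-2\delta$.*

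The class contains the concatenated traps of bounded order and the function $f_{Iso}$ of Mühlenbein (2009). It contains $\pm1$ spin glasses on strips of bounded width, also with bounded integer fields. It also contains all unweighted MAX-CUT and MAX-SAT instances whose variable graph has bounded treewidth.

The random choice of $\Delta\beta_t$ has one purpose. Clipping and sampling create interactions of their own, and one of them might cancel an interaction of $f$. The learner could then drop a needed edge. A random $\Delta\beta_t$ makes this unlikely.

### 5.1 Comparison with earlier results

The convergence theorems of Mühlenbein et al. (1999) and Zhang (2004) assume a given factorization and an infinite population. Pelikan et al. (2002) estimate the population size of BOA with approximate models of separable problems. Doerr and Krejca (2023) study the models learned by MIMIC experimentally.

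Wright and Pulavarty (2005) obtain a polynomial algorithm for bounded functions with the RIP. They reconstruct $f$ by probing and then compute its Boltzmann distribution directly. Yu et al. (2025) give PAC guarantees for decomposition by partial enumeration. So the tractability of our function class is not new. What is new is that the cycle of sampling, selection and learning solves it. To our knowledge, theorem 3 is the first such bound for a learning EDA on all functions of bounded treewidth.

## 6 The role of the margins and of selection

**Example 2:** Let $m=n-1$ and $z=(z_2,\dots,z_n)\in\{0,1\}^m$. Define

$$f_z(x)=x_1\sum_{i=2}^n\left(4\cdot\mathbf 1[x_i=z_i]-3\right). \tag{8}$$

The interaction graph is a star, and $f_z\in\mathcal F(1,4m)$. The only optimum is $(1,z)$. Points with $x_1=0$ have fitness zero, while a typical point with $x_1=1$ has fitness about $-m$.

The usual mutation operator of FDA is a Bayesian prior (Mahnig and Mühlenbein, 2001). With a parameter $r\ge0$ it estimates

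$$p(x_i|x_{pa(i)})=\frac{\#(x_i,x_{pa(i)})+r}{\#(x_{pa(i)})+2r}, \tag{9}$$

where $\#$ counts selected points and $0/0=1/2$. The case $r=0$ is plain FDA. No value of $r$ can replace the margins.

**Theorem 4** *Fix $c>0$. Run FDA on $f_z$ with the exact factorization $p(x_1)\prod_{i\ge2}p(x_i|x_1)$, the estimate (9), no margins and $N\ge\sqrt m$. Use Boltzmann selection with any $\Delta\beta_t\ge c/m$, which may depend on the populations so far. Then the optimum is generated within $L$ generations with probability $O(NL^2e^{-c'\sqrt m})$. Here $c'>0$ and the implied constant depend only on $c$.*

This covers the schedule of FDA-M. It also covers schedules that take $\Delta\beta_t$ inversely proportional to the standard deviation of the fitness.

Theorem 10 of Mühlenbein (2009) concerns plain FDA on $m$ sub-functions of bounded size with the RIP. It assumes that at least $N/4$ different points are selected in each generation. It asserts that with probability $1-\delta$ the squared $L_1$ distance to the Boltzmann distribution after $L$ generations is at most $L\eta$, once $N$ exceeds a bound of order $\frac m\eta\ln\frac{mL}\delta$.

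**Corollary 3** *This assertion is false.*

Its proof adds up the errors of the single generations. But later selection can amplify an error that was negligible when it was made.

Margins alone are not enough either.

**Theorem 5** *Start from the uniform distribution and select the best $\tau N$ points in each generation, where $\tau\le1/3$ and ties are broken at random. Use any method that learns a Bayesian network from the selected points, any prior (9) and any margins. Then for some $z$ the optimum of $f_z$ is generated within $L$ generations with probability at most $L(Ne^{-m/8}+e^{-N/18})$.*

These three statements are proven in appendix B.

**Summary:** The model has to keep improving its tables for parent configurations that are currently bad. Margins keep these configurations in the sample, and weak selection lets them reach the estimation step. Removing either ingredient makes the algorithm fail on a star.

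## 7 Conclusion and Outlook

An EDA does not have to be told the structure of a problem of bounded treewidth. A well-scoring network with the RIP is accurate at every point, including optima that have never been sampled. The model therefore concentrates on the optima, even though the network is learned anew in each generation.

The result has three limits. The sample size is far larger than those used in practice, and we have not tried to reduce the exponent. The running time is polynomial in $R$, not in $\ln R$. And the learner must respect the RIP, so the unrestricted greedy search of the original LFDA is not covered. It remains open whether a sample size of $2^{O(k)}(nR)^{O(1)}$ can be reached, and whether theorem 3 holds for the best unrestricted Bayesian network.

## A Proof of theorems 1 and 3

We need one lemma on sampling and one on learning.

**Lemma 3** *Let $p$ have margins $\epsilon$ on some network, let $f\in\mathcal F(k,R)$ and $0\le\Delta\beta\le1/R$. Fix $A$, $x_A$ and $\xi>0$. With probability at least $1-6e^{-2N\xi^2}$,*

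$$|\hat s(x_A)-s(x_A)|\le20\,\xi\,\epsilon^{-|A|}\,s(x_A).$$

**Proof:** Let $w=e^{\Delta\beta(f-\max f)}\in[1/e,1]$. Put $a=E_p\,w\mathbf 1[X_A=x_A]$ and $b=E_p\,w$, so that $s(x_A)=a/b$. Let $\hat a$ and $\hat b$ be the corresponding averages over the population. Given the population, $N\hat s(x_A)$ is binomial with success probability $\hat a/\hat b$.

By Hoeffding's inequality, each of $|\hat a-a|$, $|\hat b-b|$ and $|\hat s(x_A)-\hat a/\hat b|$ exceeds $\xi$ with probability at most $2e^{-2N\xi^2}$. Suppose none does. Since $\hat b\ge1/e$ and $a\le b$, we get $|\hat s(x_A)-s(x_A)|\le(2e+1)\xi$. Summing (6) over the support of $p^A$ gives $p(x_A)\ge\epsilon^{|A|}$. Hence $s(x_A)\ge\epsilon^{|A|}/e$, and $e(2e+1)<20$. ◇

Clipping multiplies each conditional probability by at least $1-\epsilon\ge e^{-2\epsilon}$. Suppose that the marginals of $\hat s_t$ on the sets $\{i\}\cup pa(i)$ of $B_{t+1}$ have relative error at most $\epsilon/4$. Then each estimated conditional is at least $e^{-\epsilon}$ times the true one. Therefore

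$$p_{t+1}(x)\ge e^{-3n\epsilon}\,(s_t)_{B_{t+1}}(x)\quad\text{for all }x. \tag{10}$$

**Proof of theorem 1:** All terms of $\ln p_t$ and of $f$ are cliques of $B$. By (F2), $(s_t)_B=s_t$. Apply lemma 3 with $\xi=\epsilon^{k+2}/80$ to the at most $2^{k+1}n$ table entries in each of the $T$ generations. By the union bound, (10) holds throughout with probability at least $1-\delta$. Lemma 2 completes the proof. ◇

From (3) and (7) we have $T\le9nR/\delta\le1/\epsilon$ and $K\ge(100n)^{9k}$. We will use that each of

$$T,\quad 4^{k+1}n,\quad 16nkd,\quad 6(3n)^d,\quad 20\epsilon^{-d},\quad 2/\delta$$

is at most $K$.

Call $\hat s$ *accurate* if $|\hat s(x_A)-s(x_A)|\le\zeta s(x_A)$ for all $|A|\le d$ and all $x_A$. In this case, summing over $x_A$,

$$|H_{\hat s}(X_A)-H_s(X_A)|\le\sum\hat s\,|\ln\hat s-\ln s|+\sum|\hat s-s|\,|\ln s|\le2\zeta+\zeta d\ln2\le2d\zeta . \tag{11}$$

**Lemma 4** *Let $p$ have margins $\epsilon$ on a $k$-network. Let $s\ge p/e$ factorize on a $k$-network $B^*$, let $\hat s$ be accurate, and let $N\ge K^{29}$. Let $B$ be a $k$-network with $BIC(B)\ge BIC(B^*)$, or the output of method (c). Then*

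$$\|\ln s-\ln s_B\|_\infty\le1/K .$$

**Proof:** Both logarithms have degree at most $k+1$. By corollary 1 it suffices to show $D(s\|s_B)\le K^{-4}$.

*The BIC case.* Since $PA\le K$, we have $H_{\hat s}(B)\le H_{\hat s}(B^*)+K\ln N/N$. By (11), replacing $\hat s$ by $s$ changes each of the two network entropies by at most $4nd\zeta$. By (F3),

$$D(s\|s_B)=H_s(B)-H_s(B^*)\le\frac{K\ln N}N+8nd\zeta\le K^{-4}.$$

*Method (c).* Each test involves at most $d$ variables. By (11), each estimated mutual information is within $8d\zeta$ of the true one. In what follows, parents and the numbering of the variables refer to $B^*$.

We first show that $B^*$ covers $\Gamma$. Let $u<v$ be non-adjacent in $B^*$ and put $S=pa(v)$. On any path from $v$ to $u$, the first vertex smaller than $v$ lies in $S$ by lemma 1. So $S$ separates $u$ from $v$. If two variables are separated by $S$, they are also separated by $S\cup W$. By (F2) their true conditional mutual information is zero, so they are not joined in $\Gamma_S$. Hence $u$ and $v$ lie in different components of $\Gamma_S$. It follows that STEP 3 returns a $k$-network $B$ covering $\Gamma$.

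Next let $u,v$ be any pair that is non-adjacent in $\Gamma$. Choose $S$ such that they lie in different components of $\Gamma_S$. For $i\notin S$, split $pa(i)\setminus S$ into the set $P_i$ of parents in the component of $i$ and the rest $Q_i$. Deleting $S$ from $B^*$ leaves a $k$-network, and by (F2) $s(\cdot|x_S)$ factorizes on it. Thus

$$s(x)=s(x_S)\prod_{i\notin S}s(x_i|x_{S\cup P_i\cup Q_i}).$$

Compare this with the distribution

$$q(x)=s(x_S)\prod_{i\notin S}s(x_i|x_{S\cup P_i}).$$

We have $D(s\|q)=\sum_{i\notin S}I_s(X_i;X_{Q_i}|X_{S\cup P_i})$. By the chain rule this is a sum of at most $nk$ quantities $I_s(X_i;X_j|X_{S\cup W})$ with $j\in Q_i$ and $|W|\le k-1$. Such $i$ and $j$ are not joined in $\Gamma_S$, so each quantity is at most $16d\zeta$. Hence $D(s\|q)\le K^{-12}$.

The degree of $\ln q$ is at most $2k+1$, so corollary 1 gives $\|\ln s-\ln q\|_\infty\le K^{-5}$. No factor of $q$ involves both $u$ and $v$. By (1), every term $A$ of $\ln s$ containing both satisfies

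$$|c_A(\ln s)|\le2^{k+1}K^{-5}.$$

Finally, delete from $\ln s$ all terms that are not cliques of $\Gamma$. There are at most $2^kn$ of them, since they are nonempty cliques of $B^*$. Exponentiate and normalize to obtain a distribution $s'$. Normalization at most doubles the change in the logarithm, so

$$\|\ln s-\ln s'\|_\infty\le4^{k+1}nK^{-5}\le K^{-4}.$$

By (F2), $s'$ factorizes on $B$. By (F3), $D(s\|s_B)\le D(s\|s')\le K^{-4}$. ◇

**Proof of theorem 3:** Let $B_0$ be the network without arcs. Then every $p_t$ has margins $\epsilon$ on the $k$-network $B_t$. For each of the at most $kn$ edges of $G_f$, fix a term of $f$ containing it. These terms are cliques of $G_f$, so they have at most $k+1$ elements. Call generation $t$ *good* if

(i) $\hat s_t$ is accurate, and

(ii) $|c_A(\ln s_t)|>2^{k+1}/K$ for each of the fixed terms $A$.

Condition on the run up to $p_t$. For (i), condition also on $\Delta\beta_t$ and apply lemma 3 with $\xi=K^{-14}$. There are at most $(3n)^d$ pairs $(A,x_A)$ with $|A|\le d$. So (i) fails with probability at most $Ke^{-2K}$.

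For (ii), note that

$$c_A(\ln s_t)=c_A(\ln p_t)+\Delta\beta_t\,c_A(f).$$

By condition 3 this is uniform on an interval of length at least $1/(2R)$. So (ii) fails with probability at most $kn\,2^{k+3}R/K$.

Now use $T\le1/\epsilon$, $k2^k\le\epsilon^{-k}$ and $8nR\le\delta/(2\epsilon)$. The probability that some generation $t<T$ is not good is at most

$$K^2e^{-2K}+\frac\delta2\cdot\frac{\epsilon^{-(k+2)}}K\le\delta .$$

Assume that all these generations are good. We show by induction on $t$ that (4) holds and that $B_{t+1}$ covers $G_f$.

For $t=0$ let $B^*$ be any $k$-network covering $G_f$. For $t\ge1$ let $B^*=B_t$, which covers $G_f$ by induction. In both cases all terms of $\ln p_t$ and of $f$ are cliques of $B^*$. Hence $s_t$ factorizes on $B^*$. Methods (a) and (b) return a network whose BIC is at least that of $B^*$. So for all three methods lemma 4 gives

$$\|\ln s_t-\ln(s_t)_{B_{t+1}}\|_\infty\le1/K. \tag{12}$$

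Since $\zeta\le\epsilon/4$ and $1/K\le n\epsilon$, (10) and (12) imply (4).

By (1), (ii) and (12), each fixed term of $f$ is also a term of $\ln(s_t)_{B_{t+1}}$. By (F2) it is a clique of $B_{t+1}$. Hence $B_{t+1}$ covers $G_f$, which completes the induction. Lemma 2 gives the second statement. ◇

## B Proof of the lower bounds

**Proof of theorem 4:** By symmetry let $z=(1,\dots,1)$. Put $v(x)=\sum_{i\ge2}x_i-m/2$, so that $f_z=x_1(4v-m)$. Call a point *active* if $x_1=1$. Call a population *tame* if at most two thirds of its points are active and all active points have $|v|\le m/40$. A tame population does not contain the optimum.

In a tame population the active points have fitness between $-1.1m$ and $-0.9m$. The mean fitness is at least $-11m/15$. By Jensen's inequality the mean selection weight is at least $e^{-11\Delta\beta_tm/15}$. So the expected number of selected copies of any active point is at most

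$$e^{-\Delta\beta_tm/6}\le\rho:=e^{-c/6}.$$

Choose $\lambda=\sqrt{4c/(3m)}$, so that $e^{\lambda^2m/8}=1/\rho$. Define

$$a_t=p_t(x_1=1),\qquad u_t=\sum_{i\ge2}\left(p_t(x_i=1|x_1=1)-\tfrac12\right),\qquad \Psi_t=a_t\cosh(\lambda u_t).$$

Given $x_1=1$, the other variables are independent. Hoeffding's lemma therefore gives

$$E_{p_t}[x_1\cosh(\lambda v)]\le\Psi_t/\rho. \tag{13}$$

Suppose $M$ active points are selected, with values $v_1,\dots,v_M$. By (9),

$$a_{t+1}=\frac{M+r}{N+2r},\qquad u_{t+1}=\frac{\sum_jv_j}{M+2r},$$

where $u_{t+1}=0$ if $M=r=0$. Convexity of $\cosh$ yields

$$\Psi_{t+1}\le\frac{\sum_j\cosh(\lambda v_j)+2r}{N+2r}\le\frac1N\sum_j\cosh(\lambda v_j)+1 .$$

Let $\mathcal E_t$ be the event that populations $0,\dots,t-1$ are tame. The last inequality, the bound $\rho$ and (13) give

$$E[\Psi_{t+1}\mathbf 1_{\mathcal E_{t+1}}]\le E[\Psi_t\mathbf 1_{\mathcal E_t}]+1 .$$

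Hence $E[\Psi_t\mathbf 1_{\mathcal E_t}]\le t+1$. By (13) and Markov's inequality, the probability that $\mathcal E_t$ holds and population $t$ contains an active point with $|v|>m/40$ is at most $2N(t+1)\rho^{-1}e^{-\lambda m/40}$.

It remains to bound the active fraction. Put $\xi=(1-\rho)/15$ and suppose $a_t\le3/5$, as is true for $t=0$. Except with probability $e^{-2\xi^2N}$, the active fraction of population $t$ is at most $3/5+\xi\le2/3$. If this population is also tame, then except with the same probability

$$M/N\le\rho(3/5+\xi)+\xi\le3/5 .$$

Since $a_{t+1}$ lies between $M/N$ and $1/2$, we get $a_{t+1}\le3/5$.

So the first $L$ populations are tame and $a_0,\dots,a_L\le3/5$, except with probability

$$2NL^2\rho^{-1}e^{-\lambda m/40}+2Le^{-2\xi^2N}=O(NL^2e^{-c'\sqrt m}). \qquad◇$$

**Proof of corollary 3:** Use the setting of theorem 4 with $r=0$, $\Delta\beta=1/(4m)$, $L=4m$ and $N=m^3$. For $\eta=1/(100L)$ and $\delta=1/2$, the asserted sample size is $O(m^2\ln m)$. The asserted $L_1$ distance is at most $0.1$.

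After $L$ generations the inverse temperature is $\beta=1$. The Boltzmann odds of $x_1=1$ are then at least $(e/2)^m$. But $a_L\le3/5$ with probability $1-o(1)$, so the distance is at least $0.8-o(1)$.

We check that the hypothesis on different points also holds with probability $1-o(1)$. By the previous proof and Hoeffding's inequality, each population and each selected set contains at least $(2/5-o(1))N$ points with $x_1=0$. Selection is uniform among these points. So each $p_t(x_i=1|x_1=0)$ moves by $O(\sqrt{\ln m/N})$ per generation, and by $o(1)$ in total. Hence the generated points with $x_1=0$ are pairwise different in every generation.

These points have maximal fitness in a tame population. Each is therefore selected with probability at least $1-1/e$. By the bounded differences inequality, at least $(\frac25(1-\frac1e)-o(1))N>N/4$ different points are selected in every generation. An elitist point carried over from the previous generation has $x_1=0$ and does not affect these conclusions. ◇

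**Proof of theorem 5:** Run the algorithm on the function $-x_1$, breaking ties by random priorities. If all selected points have $x_1=0$, then every table entry for $x_1=1$ in the next model is at most $1/2$. This holds whatever the network, the prior and the margins are. By Hoeffding's inequality the next population then has at least $N/3$ points with $x_1=0$, except with probability $e^{-N/18}$. The same bound holds for the initial population. So in $L$ generations only points with $x_1=0$ are selected, except with probability $Le^{-N/18}$.

Now draw $z$ uniformly and independently of this run. The probability that one of the $LN$ generated points agrees with $z$ in at least $3m/4$ positions is at most $LNe^{-m/8}$.

If neither exception occurs, $f_z$ is zero on all generated points with $x_1=0$ and negative on all others. The run on $f_z$ with the same random numbers is then identical, and it does not generate the optimum. The bound holds on average over $z$, and hence for some $z$. ◇
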